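# Dimension Dependence of the Stable Step-Size in SPSA-based Consensus with Quadratic Losses over Directed Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An agent running simultaneous perturbation stochastic approximation (SPSA) disturbs all $d$ coordinates of its estimate, including those it cannot observe. Consensus passes these disturbances to agents that do observe them. We determine how much this feedback can restrict the step-size $\alpha$. The losses are quadratic, with a unique common minimum point and Hessian traces at most $\tau$. The graph is fixed and strongly connected, and each agent gives its neighbors total weight at most $1/4$. On undirected graphs, $\alpha\tau\le d/12$ ensures mean-square stability. If the weighted Laplacian has sector angle $\varphi$, then $\alpha\tau$ of order $d^{1-2\varphi/\pi}$ is admissible, up to a logarithm of the number of agents. For every angle this exponent is sharp in the worst case, even for agents that each observe a single direction. We also bound the tracking error under bounded noise and drift when the perturbation is large enough, and find the asymptotically exact threshold for a directed ring of coordinate sensors.**

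## I. INTRODUCTION

A sensor network can estimate a high-dimensional state even if each node sees only a small part of it. When the nodes measure values of loss functions rather than gradients, they need both a gradient-free update and a rule for combining their estimates.

Erofeeva, Granichin, Amelina, Ivanskiy, and Jiang [1] combined *simultaneous perturbation stochastic approximation* (SPSA) [2], [3] with a consensus protocol; see also [4]. In their experiment every node measures the squared error in one coordinate. Their step-size condition implies $\alpha M<1$, where $M$ is the Lipschitz constant of the gradients. Since the perturbations have unit length, the mean update is a gradient step of size $\alpha/d$, so this condition slows the method by a factor of $d$. Dimension factors also appear in other analyses of distributed gradient-free methods [5], [6].

For a single agent, the dimension can be replaced by the effective rank of the Hessian [7]–[9]. Song *et al.* [10] found the exact mean-square threshold for quadratic losses and showed that the trace governs it. Li *et al.* [11] obtained dimension-free rates for clients that share one iterate through a server. In the algorithm of [1], however, the agents have different iterates and different unobserved subspaces. A disturbance invisible to one agent reaches another, enters its measurements, and is scattered over all coordinates again.

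We ask whether a networked agent has to pay for the directions it cannot see. For quadratic losses and moderate consensus weights, it pays only a constant factor on undirected graphs. On directed graphs the worst-case price is $d^{2\varphi/\pi}$, up to a logarithm of the number of agents, where $\varphi<\pi/2$ is the angle of the Laplacian. For bounded-rank losses and a fixed angle, this enlarges the step-size range of [1] by a power of $d$. It also shows that the trace conditions of [7]–[11] do not carry over to directed consensus. To our knowledge, this dependence has not been identified before.

We use the loop-gain view of multiplicative noise [13], the Crouzeix–Palencia theorem [14], and Paulsen's similarity theorem [15]. The relation between sector angles and singular values is classical for Volterra operators [16]. The matrix behind our lower bound is a discrete fractional integral, rescaled in the spirit of McIntosh's counterexample to Kato's square root problem [17].

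Section II introduces notation, Section III states the problem, and Section IV recalls the algorithm. Section V contains the upper and lower bounds. Section VI treats coordinate sensors, and Section VII concludes. Proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

There are $n\ge2$ agents. The weight $a^{i,j}\ge0$ is positive if agent $i$ receives information from agent $j\ne i$. Let $\mathcal L=\mathrm{diag}(\sum_ja^{i,j})-[a^{i,j}]$ and $\deg^+_{\max}=\max_i\sum_ja^{i,j}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_1\ge s_2\ge\dots$ for singular values, and $\|\cdot\|_p$ for their $\ell^p$ norm. Eigenvalues $\lambda_k$ of Hermitian matrices are in decreasing order, $\preceq$ is the semidefinite order, and $\mathrm{Re}\,Z=(Z+Z^*)/2$. The $\mathbf e_l$ are standard basis vectors. A matrix $Z$ is *$\varphi$-sectorial* if $\mathbf x^*Z\mathbf x$ lies in the closed sector $|\arg\zeta|\le\varphi$ for all complex $\mathbf x$.

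For a strongly connected graph there is a unique positive vector $\rho$ with $\rho^{\mathrm T}\mathcal L=0$ and $\sum_i\rho_i=1$. Put $P=\mathrm{diag}(\rho)$. The *angle of the graph* is the least $\varphi$ for which $P\mathcal L$ is $\varphi$-sectorial. It is called the essential phase in [12].

The rows and columns of $P\mathcal L$ sum to zero, and $\mathrm{Re}(P\mathcal L)$ is positive definite on $\mathbf 1_n^\perp$. Hence $\varphi<\pi/2$. Moreover, $\varphi=0$ exactly when $\rho_ia^{i,j}=\rho_ja^{j,i}$ for all $i,j$, which includes all undirected graphs. Denote

$$\kappa=\frac{2\varphi}{\pi},\qquad p=\frac1\kappa\in(1,\infty],\qquad C_\varphi=\begin{cases}1,&\varphi=0,\\ 16/\cos\varphi,&\varphi>0.\end{cases}$$

## III. PROBLEM STATEMENT

At time $t$, agent $i$ chooses $\mathbf x_t^i\in\mathbb R^d$ and observes

$$y_t^i=f_t^i(\mathbf x_t^i)+v_t^i,\qquad f_t^i(\mathbf x)=\tfrac12(\mathbf x-\theta_t)^{\mathrm T}H_i(\mathbf x-\theta_t).$$

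Here $\theta_t$ is the unknown state and $v_t^i$ is noise. The matrices $H_i\succeq0$ may be singular. The squared projected distances of [1] correspond to $H_i$ equal to twice an orthogonal projector.

*The problem* is to find how the largest step-size that guarantees mean-square stability depends on $d$, given a bound on the traces of the $H_i$.

## IV. SPSA-BASED CONSENSUS ALGORITHM

Fix nonrandom $\widehat\theta_0^i$ and $\alpha,\beta,\gamma>0$. The algorithm of [1] is

$$\begin{cases}\mathbf x_{2k}^i=\widehat\theta_{2k-2}^i+\beta\Delta_k^i,\qquad \mathbf x_{2k-1}^i=\widehat\theta_{2k-2}^i-\beta\Delta_k^i,\\[2pt] \widehat\theta_{2k}^i=\widehat\theta_{2k-2}^i-\alpha\Big[\Delta_k^i\dfrac{y_{2k}^i-y_{2k-1}^i}{2\beta}+\gamma\sum_ja^{i,j}(\widehat\theta_{2k-2}^i-\widehat\theta_{2k-2}^j)\Big].\end{cases}\tag{1}$$

Put $\mathbf m_k=(\theta_{2k-1}+\theta_{2k})/2$, and stack the weighted residuals $\mathbf z_k^i=\sqrt{\rho_i}\,(\widehat\theta_{2k-2}^i-\mathbf m_k)$ into $\mathbf z_k\in\mathbb R^{nd}$. With $\eta=\alpha/d$ and $H=\mathrm{diag}(H_1,\dots,H_n)$, let

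$$B=\alpha\gamma(P^{1/2}\mathcal LP^{-1/2})\otimes I_d+\eta H,\qquad T=I-B,\qquad S=\mathrm{Re}\,B.$$

The matrix $T$ describes the same algorithm with exact gradients and gradient step $\eta$. The matrix $B$ is $\varphi$-sectorial, and $S\succeq\eta H$. Let $\mu$ be the least eigenvalue of $S$.

## V. ASSUMPTIONS AND MAIN RESULTS

*1:* $H_i\succeq0$ and $\mathrm{tr}\,H_i\le\tau$ for all $i$, and $\sum_iH_i\succ0$.

*2:* The sequences $\theta_t$ and $v_t^i$ are nonrandom, with $\|\theta_t-\theta_{t-1}\|\le\delta$ and $|v_{2k}^i-v_{2k-1}^i|\le c_v$.

*3:* All components of all vectors $\Delta_k^i$ are independent and uniform on $\{\pm1/\sqrt d\}$.

*4:* The graph is fixed and strongly connected.

Without the last part of Assumption 1, some direction is seen by no agent. Assumptions 1 and 4 imply $\mu>0$. We restrict the consensus weights by

$$\alpha\gamma\deg^+_{\max}\le1/4.\tag{2}$$

*Theorem 1: If* Assumptions 1–4 and (2) hold, $\beta\ge\sqrt d\,\delta$, and

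$$\alpha\tau\le\frac{d^{1-\kappa}}{12\,C_\varphi(1+\ln n)^\kappa},\tag{3}$$

*then* for all $k\ge1$

$$\mathbb E\,\mathbf z_k\mathbf z_k^{\mathrm T}\preceq4C_\varphi\left[\Big(1-\frac\mu4\Big)^{k-1}\|\mathbf z_1\|^2+d^\kappa\Big(\frac{16\delta^2}{\mu}+\frac{\alpha^2c_v^2}{2d\beta^2}\Big)\right]S^{-1}.\tag{4}$$

The next theorem shows that the exponent of $d$ in (3) cannot be increased.

*Theorem 2:* Let $0<\varphi<\pi/2$, $\ell=\lceil2/(1-\kappa)\rceil$, $d\ge2$, and $\tau,\gamma>0$. There are a graph of angle $\varphi$ and matrices $H_i$, satisfying Assumptions 1 and 4, with the following property. *If* Assumption 3 holds, there is no noise or drift, and

$$5000\,d^{1-\kappa}\le\alpha\tau\le d/5,\tag{5}$$

*then* (2) holds and $\|T\|<1$, but

$$\limsup_{k\to\infty}\big(\mathbb Ef^1(\widehat\theta_{2k}^1)\big)^{1/k}>1\qquad\text{whenever }f^1(\widehat\theta_0^1)>0.$$

The system can be chosen in either of two forms:

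a) $n=\ell+1$, independently of $d$;

b) $n=2+(\ell-1)(d-1)$, and each $H_i/\tau$ is an orthogonal projector of rank one.

*Remarks.* 1. For $\varphi=0$, condition (3) reads $\alpha\tau\le d/12$. This order is optimal. Indeed, $B=S\succeq\eta H$, so $T$ itself is unstable if $\alpha\tau>2d$ and some $H_i$ has rank one and trace $\tau$.

2. In case a) the two theorems match up to a factor depending only on $\varphi$. For $\varphi=\pi/6$ the graph is a directed triangle with one pendant undirected edge. Four agents thus suffice to reduce the critical value of $\alpha\tau$ from order $d$ to order $d^{2/3}$.

3. The instability needs both randomization and communication. The exact-gradient iteration is a contraction, and agent 1 in isolation would multiply its loss by $(1-\alpha\tau/d)^2$ at each iteration.

4. Since $\|\mathbf m_{k+1}-\theta_{2k}\|\le3\delta/2$, the trace of (4) gives a finite asymptotic bound on the tracking residuals in the sense of [1].

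5. The constants are not optimized, and (5) is nonempty only for large $d$. Sharpness is over graphs of a given angle and all admissible losses. It is not asserted for each individual graph.

## VI. EXAMPLE

Consider the sensors used in the experiment of [1]: $n=d$ and $H_i=\tau\mathbf e_i\mathbf e_i^{\mathrm T}$. Here and in the Appendix, put $h=\alpha\tau/d$.

On the complete graph with $\alpha\gamma a^{i,j}=1/(4n)$, Theorem 1 allows $h\le1/12$. The quadratic form of $S$ on coordinate $l$ is $\|\mathbf y\|^2/4+hx_l^2$, where $\mathbf y$ is the projection of $\mathbf x\in\mathbb R^n$ onto $\mathbf 1_n^\perp$. Since $\|\mathbf x\|^2\le2nx_l^2+(2n+1)\|\mathbf y\|^2$, we have $\mu\ge h/(2n)$. The choice $\mathbf x=\mathbf 1_n$ gives $\mu\le h/n$. The relaxation time $1/\mu$ can therefore be of order $n$, whereas it exceeds $n^2$ under the restriction $\alpha M<1$.

The systems of Theorem 2 use weights of very different sizes. A dimension penalty also occurs with equal weights and coordinate sensors.

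*Theorem 3:* For these sensors, let agent $i$ listen only to agent $i-1$ modulo $n$, with $\alpha\gamma a^{i,i-1}=w$. Fix $w\in(0,1/4]$ and $c>0$, and take $\alpha\tau=cn^{2/3}$. Suppose that Assumption 3 holds and there is no noise or drift. For all sufficiently large $n$:

a) *if* $c^3<8w(1-w)$, *then* $\mathbb E\|\mathbf z_k\|^2\to0$;

b) *if* $c^3>8w(1-w)$ and some $f^i(\widehat\theta_0^i)>0$, *then* $\limsup_k(\mathbb E\|\mathbf z_k\|^2)^{1/k}>1$.

By Theorem 1, splitting the same weight $w$ equally between both neighbors makes the ring stable for all $\alpha\tau\le n/12$.

## VII. CONCLUSIONS

For quadratic losses on a fixed graph satisfying (2), unobserved directions reduce the stable step-size by at most a constant factor when communication is undirected. On directed graphs of angle $\varphi$, the worst-case reduction has dimension exponent $2\varphi/\pi$. We have not treated nonquadratic losses or switching graphs, and we do not know whether the logarithm in (3) is necessary.

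## APPENDIX

### A. The residual recursion

Put $\zeta_k=\theta_{2k}-\theta_{2k-1}$ and $\tilde v_k^i=v_{2k}^i-v_{2k-1}^i$. Since the losses are quadratic,

$$y_{2k}^i-y_{2k-1}^i=(2\beta\Delta_k^i-\zeta_k)^{\mathrm T}H_i(\widehat\theta_{2k-2}^i-\mathbf m_k)+\tilde v_k^i.$$

Thus (1) becomes

$$\mathbf z_{k+1}=T\mathbf z_k-\sqrt\rho\otimes(\mathbf m_{k+1}-\mathbf m_k)-\xi_k,\tag{6}$$

where, writing $\mathbf g=H_i\mathbf z_k^i$ and $\Delta=\Delta_k^i$,

$$\xi_k^i=\eta(d\Delta\Delta^{\mathrm T}-I)\mathbf g+\frac\alpha{2\beta}\Delta\big(\sqrt{\rho_i}\,\tilde v_k^i-\zeta_k^{\mathrm T}\mathbf g\big).$$

Given the past, the $\xi_k^i$ are independent and centered. The two summands are uncorrelated, because one is even and the other odd in $\Delta$. The conditional covariance of $\xi_k^i$ is

$$\eta^2\big(\|\mathbf g\|^2I+\mathbf g\mathbf g^{\mathrm T}-2\,\mathrm{diag}(g_l^2)\big)+\frac{\alpha^2}{4d\beta^2}\big(\sqrt{\rho_i}\,\tilde v_k^i-\zeta_k^{\mathrm T}\mathbf g\big)^2I.\tag{7}$$

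Denote $R_k=\mathbb E\,\mathbf z_k\mathbf z_k^{\mathrm T}$.

### B. The upper bound

We use three published facts.

- If $F$ is a matrix-valued function holomorphic near the numerical range $W(Z)=\{\mathbf x^*Z\mathbf x:\|\mathbf x\|=1\}$, then $\|F(Z)\|\le(1+\sqrt2)\sup_{W(Z)}\|F\|$ [14].
- If $\|F(N)\|\le c\sup_{|\zeta|\le1}\|F(\zeta)\|$ for all matrix polynomials $F$, then $N=U^{-1}CU$ with $\|C\|\le1$ and $\|U\|\|U^{-1}\|\le c$ [15, Ch. 9].
- The Fan–Hoffman inequality $\lambda_k(\mathrm{Re}\,Z)\le s_k(Z)$ holds for every square matrix [18, Sec. III.5].

*Lemma 1: If* $Z$ is $\varphi$-sectorial, $0<\varphi<\pi/2$, and $\mathrm{Re}\,Z\succ0$, *then* its eigenvalues $\lambda_j$ satisfy

$$s_k(Z)\le16\,k^{-\kappa}\Big(\sum_j|\lambda_j|^p\Big)^{1/p}.$$

*Proof:* Define $t>0$ by $kt^p=\sum_j|\lambda_j|^p$, and put $f(\zeta)=1/(1+(\zeta/t)^p)$. On the sector $\mathrm{Re}\,\zeta^p\ge0$, so $|f(\zeta)|\le1$ and $|\zeta f(\zeta)|\le t$. The function $f$ is holomorphic near $W(Z)$.

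The first fact gives $\|Zf(Z)\|\le(1+\sqrt2)t$. Applied to compositions $F\circ f$ and combined with the second fact, it also gives $f(Z)=U^{-1}CU$ with $\|C\|\le1$ and $\|U\|\|U^{-1}\|\le1+\sqrt2$. Moreover,

$$|\det C|=\prod_j|f(\lambda_j)|\ge\prod_j(1+|\lambda_j/t|^p)^{-1}\ge e^{-k}.$$

The singular values of $C^{-1}$ are at least one and have product at most $e^k$. Hence $s_k(C^{-1})\le e$. From $Z=Zf(Z)\,U^{-1}C^{-1}U$ we obtain $s_k(Z)\le e(1+\sqrt2)^2t<16t$. ■

*Lemma 2: If* Assumptions 1, 4 and (2) hold and $h\le1/2$, *then* $\|T\|^2\le1-\mu$. Moreover, for $V\succeq0$ the matrix $X=\mathcal X(V)=\sum_{s\ge0}T^sV(T^s)^{\mathrm T}$ satisfies

$$\|X\|_p\le\|V\|_p/\mu,\qquad\lambda_k(S^{1/2}XS^{1/2})\le C_\varphi k^{-\kappa}\|V\|_p.\tag{8}$$

*Proof:* The matrix $I-4\alpha\gamma\mathcal L$ is stochastic with stationary vector $\rho$. By Jensen's inequality, its conjugate by $P^{1/2}$ is a contraction. So is $I-4\eta H$, and averaging gives $\|I-2B\|\le1$. Consequently $B^{\mathrm T}B\preceq S$ and $BB^{\mathrm T}\preceq S$, whence

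$$I-T^{\mathrm T}T\succeq S\succeq B^{\mathrm T}B,\qquad I-TT^{\mathrm T}\succeq S\succeq BB^{\mathrm T}.\tag{9}$$

This proves $\|T\|^2\le1-\mu$ and the first part of (8).

Let $\Phi(V)=B\mathcal X(V)B^{\mathrm T}$. Since $B$ commutes with $T$, telescoping (9) gives $\Phi(I)\preceq I$ and $\Phi^*(I)\preceq I$. Take orthonormal eigenbases $\mathbf v_j$ of $V$ and $\mathbf u_i$ of $\Phi(V)$. The matrix with entries $\mathbf u_i^{\mathrm T}\Phi(\mathbf v_j\mathbf v_j^{\mathrm T})\mathbf u_i$ is doubly substochastic and maps the eigenvalues of $V$ to those of $\Phi(V)$. Hence $\|\Phi(V)\|_p\le\|V\|_p$. The equation $X=TXT^{\mathrm T}+V$ reads $2\,\mathrm{Re}(BX)=V+\Phi(V)$, so

$$\|\mathrm{Re}(BX)\|_p\le\|V\|_p.$$

By continuity we may assume $V\succ0$. Then $Z=X^{1/2}BX^{1/2}$ is $\varphi$-sectorial and similar to $BX$. The real parts of its eigenvalues are the diagonal entries of $\mathrm{Re}(BX)$ in a Schur basis of $BX$. The eigenvalues of $Z$ therefore have $\ell^p$ norm at most $\|V\|_p/\cos\varphi$.

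Finally, $\mathrm{Re}\,Z=X^{1/2}SX^{1/2}$ has the same eigenvalues as $S^{1/2}XS^{1/2}$. For $\varphi>0$, apply the Fan–Hoffman inequality and Lemma 1. For $\varphi=0$, we have $Z=\mathrm{Re}\,Z$ and the bound is immediate. ■

*Proof of Theorem 1:* Let $X_{ii}$ denote the diagonal $d\times d$ blocks of $X$, and define the order-preserving linear map

$$\Psi(X)=3\eta^2\,\mathrm{diag}_i\big(\mathrm{tr}(H_iX_{ii}H_i)\big)\otimes I_d.$$

Put $q=1-\mu/4$ and $\sigma^2=\alpha^2c_v^2/(2d\beta^2)$. By (7) and $\beta^2\ge d\delta^2$, we have $\mathbb E\,\xi_k\xi_k^{\mathrm T}\preceq\Psi(R_k)+\sigma^2P\otimes I_d$. Also $\|\mathbf m_{k+1}-\mathbf m_k\|\le2\delta$. Young's inequality in (6) gives

$$R_{k+1}\preceq q^{-1}TR_kT^{\mathrm T}+\Psi(R_k)+F,\tag{10}$$

where

$$F=\Big(\frac{16\delta^2}\mu\sqrt\rho\sqrt\rho^{\,\mathrm T}+\sigma^2P\Big)\otimes I_d,\qquad\|F\|_p\le d^\kappa\Big(\frac{16\delta^2}\mu+\sigma^2\Big).$$

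We next bound the loop gain. For $V\succeq0$, let $X=\mathcal X(V)$ and $Y=\eta H^{1/2}XH^{1/2}$. Since $\eta H\preceq S$, (8) gives $\lambda_k(Y)\le C_\varphi k^{-\kappa}\|V\|_p$. Furthermore,

$$\eta^2\,\mathrm{tr}(H_iX_{ii}H_i)=\eta\,\mathrm{tr}(H_iY_{ii})\le h\lambda_1(Y_{ii}).$$

The numbers $\lambda_1(Y_{ii})$ are the diagonal entries of a compression of $Y$ to an $n$-dimensional subspace. Their $\ell^p$ norm is thus at most that of $(\lambda_1(Y),\dots,\lambda_n(Y))$. By (3),

$$\|\Psi(X)\|_p\le3h\,d^\kappa C_\varphi(1+\ln n)^\kappa\|V\|_p\le\tfrac14\|V\|_p.$$

The map $\mathcal K(V)=\Psi(\mathcal X(V))+\frac\mu2\mathcal X(V)$ therefore preserves the semidefinite cone and satisfies $\|\mathcal K(V)\|_p\le\frac34\|V\|_p$ on it. For $D\succeq0$, put $V=\sum_{j\ge0}\mathcal K^j(D)$ and $X_D=\mathcal X(V)$. Then $\|V\|_p\le4\|D\|_p$, and (8) yields

$$D\preceq X_D\preceq4C_\varphi\|D\|_pS^{-1}.$$

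The equation $V=D+\mathcal K(V)$ gives

$$TX_DT^{\mathrm T}+\Psi(X_D)+D=(1-\mu/2)X_D\preceq q^2X_D.$$

Hence $q^{-1}TX_DT^{\mathrm T}+\Psi(X_D)+D\preceq qX_D$. Induction in (10) now shows that $R_k\preceq q^{k-1}X_{R_1}+X_F$. Since $\|R_1\|_p=\|\mathbf z_1\|^2$, this proves (4). ■

### C. The lower bound

*Lemma 3:* For $0<\varphi<\pi/2$ and $m\ge1$, there are $\Omega\in\mathbb R^{m\times m}$ and $\mathbf c\in\mathbb R^m$ such that $\mathrm{Re}\,\Omega\succ0$, the matrix $\Omega-\mathbf c\mathbf c^{\mathrm T}$ is $\varphi$-sectorial, and

$$\int_0^\infty\|\mathbf c^{\mathrm T}e^{-t\Omega}\|^2dt\ge m^\kappa/96.$$

*Proof:* Let $f(\zeta)=(1-\zeta)^{-\kappa}$ and $s=1-1/(4m)$. Let $Z$ be the lower triangular $m\times m$ Toeplitz matrix of Taylor coefficients of $f(s\zeta)$. It is real and has unit diagonal. With $x(\zeta)=\sum_{j=0}^{m-1}x_j\zeta^j$,

$$\mathbf x^*Z\mathbf x=\frac1{2\pi}\int_{-\pi}^\pi f(se^{\mathrm it})|x(e^{\mathrm it})|^2dt.$$

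Since $|\arg f|<\varphi$ in the unit disk, $\mathrm{Re}\,Z\succ0$.

The sector is defined by the inequalities $L_\pm(\zeta)=\sin\varphi\,\mathrm{Re}\,\zeta\pm\cos\varphi\,\mathrm{Im}\,\zeta\ge0$. The functions $L_\pm\circ f$ are positive and harmonic in the disk. Harnack's inequality between the points $s$ and $se^{\mathrm it}$ gives

$$L_\pm(f(se^{\mathrm it}))\ge\frac{(1-s^2)^2}{4|1-s^2e^{\mathrm it}|^2}\,\frac{\sin\varphi}{(1-s)^\kappa}\ge\frac{\sin\varphi}4(1-s)^{1-\kappa}\frac{1-s^4}{|1-s^2e^{\mathrm it}|^2}.$$

The last fraction is the Poisson kernel at $s^2$, and $|x(\zeta)|^2$ is subharmonic. Thus $L_\pm(\mathbf x^*Z\mathbf x)\ge\sin\varphi\,|\mathbf v^{\mathrm T}\mathbf x|^2$, where

$$\mathbf v=\tfrac12(1-s)^{(1-\kappa)/2}(1,s^2,\dots,s^{2m-2})^{\mathrm T}.$$

So $Z-\mathbf v\mathbf v^{\mathrm T}$ is $\varphi$-sectorial. From $s^{4j}\ge1-j/m$ we get $\|\mathbf v\|^2\ge m^\kappa/32$.

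Set $D=\mathrm{diag}(\lambda,\lambda^2,\dots,\lambda^m)$, $\Omega=DZD$, $\mathbf c=D\mathbf v$, and $X=D^{-2}$. Congruence preserves positivity and sectoriality. As $\lambda\downarrow0$, we have $\Omega X=DZD^{-1}\to I$. Fix $\lambda$ with $\Omega X+X\Omega^{\mathrm T}\preceq3I$. Then

$$X\preceq3\int_0^\infty e^{-t\Omega}e^{-t\Omega^{\mathrm T}}dt,$$

and $\mathbf c^{\mathrm T}X\mathbf c=\|\mathbf v\|^2$ finishes the proof. ■

*Lemma 4: If* $r_k,g_s\ge0$, $r_1>0$, $\sum_{s\ge0}g_s>1$, and $r_{k+1}\ge\sum_{s=0}^{k-1}g_sr_{k-s}$ for $k\ge1$, *then* $\limsup_kr_k^{1/k}>1$.

*Proof:* Choose $t\in(0,1)$ with $\sum_sg_st^{s+1}>1$. The sum $\Sigma=\sum_kr_kt^k$ satisfies $\Sigma\ge r_1t+\Sigma$, so it is infinite. ■

*Proof of Theorem 2:* We build a network whose slow dynamics approximate $\dot{\mathbf u}=-\Omega\mathbf u$, with agent 1 observing a multiple of $\mathbf c^{\mathrm T}\mathbf u$. Take $m=\lfloor d/2\rfloor$ in case a) and $m=d-1$ in case b). Put $d_0=d-m$, and note that $m\ge d/3$. Let $\Omega,\mathbf c$ be given by Lemma 3, and put $\Omega_0=\Omega-\mathbf c\mathbf c^{\mathrm T}$.

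*Step 1: Representing $\Omega_0$ by rings.* On $\mathbb Z/\ell\mathbb Z$ consider the Laplacian

$$(Q_0\mathbf x)_j=x_j-wx_{j-1}-(1-w)x_{j+1},\qquad(2w-1)\cot(\pi/\ell)=\tan\varphi.$$

The choice of $\ell$ ensures $\ell\ge3$ and $1/2<w\le1$. This matrix is normal, with eigenvalues $1-\cos t+\mathrm i(2w-1)\sin t$ for $t\in(2\pi/\ell)\mathbb Z$, so it is $\varphi$-sectorial. Scale the Fourier eigenvector $\psi$ for $t=2\pi/\ell$ so that $\psi^*Q_0\psi=e^{\mathrm i\varphi}$. Note that $\psi^{\mathrm T}\psi=0$.

Since $\Omega_0$ is $\varphi$-sectorial, the Hermitian matrix

$$N=\frac{\Omega_0+\Omega_0^{\mathrm T}}{4\cos\varphi}+\frac{\Omega_0-\Omega_0^{\mathrm T}}{4\mathrm i\sin\varphi}$$

is positive semidefinite. Write $N=\sum_{\nu=1}^m\mathbf p_\nu\mathbf p_\nu^*$. The real $\ell\times m$ matrices $C_\nu=\psi\mathbf p_\nu^*+\bar\psi\mathbf p_\nu^{\mathrm T}$ satisfy

$$\sum_\nu C_\nu^{\mathrm T}Q_0C_\nu=e^{\mathrm i\varphi}N+e^{-\mathrm i\varphi}\bar N=\Omega_0.\tag{11}$$

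Subtract row $0$ of each $C_\nu$ from all its rows. This preserves (11) and makes row $0$ vanish.

*Step 2: The graph.* Join agents 1 and 2 by an edge with Laplacian $Q_E=\frac14(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^{\mathrm T}$. Attach copies of the ring by identifying their nodes $0$ with agent 2. Use one copy in case a) and $m$ copies in case b). Let $Q_R$ be the sum of their Laplacians, and put $Q=Q_E+\chi Q_R$ with $\chi>0$.

Set $\rho_1=\rho_2=1/4$, and divide the remaining $1/2$ equally among the other agents. Define

$$\mathcal L=\frac\tau{\gamma d}P^{-1}Q.$$

This graph is strongly connected, $\rho^{\mathrm T}\mathcal L=0$, and $Q$ is $\varphi$-sectorial. The angle is attained by extending $\psi$ from one ring by its value at agent 2. Since $\alpha\gamma\mathcal L=hP^{-1}Q$, condition (2) holds for all $h\le1/5$ once $\chi$ is small.

*Step 3: The losses.* Define $G=G_E+\chi^{-1/2}G_R\in\mathbb R^{nd_0\times m}$, with rows $\mathbf g_{jl}^{\mathrm T}$ indexed by $j\le n$ and $l\le d_0$, as follows.

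Choose weights $t_{jl}\ge0$ with $\sum_lt_{jl}=1$, such that $t_{11}=1$, $t_{21}\ge1/2$, and $t_{jl}>0$ for $j\ge2$. Put $c_0=8+4/t_{21}\le16$. The only nonzero row of $G_E$ is row $(2,1)$, equal to $\sqrt{c_0}\,\mathbf c^{\mathrm T}$. In both cases there are at least $m$ pairs consisting of a ring and an index $l$. Assign the $C_\nu$ to distinct pairs, and place each in the corresponding rows of $G_R$. All other rows of $G_R$ are zero.

For $\varepsilon>0$, set

$$\mathbf w_{jl}=\begin{pmatrix}\mathbf e_l\\ \varepsilon\mathbf g_{jl}\end{pmatrix}\in\mathbb R^{d_0}\oplus\mathbb R^m,\qquad H_j=\tau\sum_lt_{jl}\frac{\mathbf w_{jl}\mathbf w_{jl}^{\mathrm T}}{\|\mathbf w_{jl}\|^2}.$$

Then $\mathrm{tr}\,H_j=\tau$ and $H_1=\tau\mathbf e_1\mathbf e_1^{\mathrm T}$. In case b) we have $d_0=1$, so each $H_j/\tau$ is a projector of rank one.

*Step 4: Choosing $\chi$.* Write $\mathbf Q=Q\otimes I_{d_0}$, and similarly $\mathbf Q_E,\mathbf Q_R$. Let $K=\mathrm{diag}(\rho_jt_{jl})$. Since $K+\mathbf Q_E\succ0$, the matrix

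$$Y=\mathbf Q-\mathbf Q(K+\mathbf Q)^{-1}\mathbf Q=K(K+\mathbf Q)^{-1}\mathbf Q=\mathbf Q(K+\mathbf Q)^{-1}K$$

is defined for all $\chi\ge0$. At $\chi=0$, its block on the indices $(1,1),(2,1)$ is $c_0^{-1}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, by the rank-one inversion formula.

Put $\widehat\Omega=G^{\mathrm T}YG$, and let $\widehat{\mathbf c}^{\,\mathrm T}$ be row $(1,1)$ of $YG$. We have $\mathbf Q_EG_R=0$, and $G_R^{\mathrm T}\mathbf Q_RG_R=\Omega_0$ by (11). Hence, as $\chi\to0$,

$$\mathbf QG\to\mathbf Q_EG_E,\qquad G^{\mathrm T}\mathbf Q\to G_E^{\mathrm T}\mathbf Q_E,\qquad G^{\mathrm T}\mathbf QG\to G_E^{\mathrm T}\mathbf Q_EG_E+\Omega_0.$$

It follows that $\widehat\Omega\to\mathbf c\mathbf c^{\mathrm T}+\Omega_0=\Omega$ and $\widehat{\mathbf c}\to-\mathbf c/\sqrt{c_0}$. Since $96\cdot16\cdot3<5000$, we can fix $\chi$ so small that the conclusion of Step 2 holds, $\mathrm{Re}\,\widehat\Omega\succ0$, and

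$$J=\int_0^\infty\|\widehat{\mathbf c}^{\,\mathrm T}e^{-t\widehat\Omega}\|^2dt>d^\kappa/5000.\tag{12}$$

Assumption 1 now holds for every $\varepsilon>0$. Indeed, if $(\mathbf y,\mathbf u)$ lies in the kernel of every $H_j$, then $K(\mathbf 1_n\otimes\mathbf y+\varepsilon G\mathbf u)=0$. Multiplying by $G^{\mathrm T}\mathbf Q(K+\mathbf Q)^{-1}$ and using $Y(\mathbf 1_n\otimes\mathbf y)=0$ gives $\widehat\Omega\mathbf u=0$. Thus $\mathbf u=0$, and then $\mathbf y=0$. By Lemma 2, $\|T\|<1$ for $0<h\le1/5$.

*Step 5: Choosing $\varepsilon$.* Let $\mathbf o\in\mathbb R^{nd}$ select the first coordinate of agent 1, and let $E$ embed $\mathbb R^m$ as that agent's last $m$ coordinates. Put

$$g_s=h^2\|\mathbf o^{\mathrm T}T^sE\|^2,\qquad\Gamma=\sum_{s\ge0}g_s.$$

Both $\mathbf o$ and $E$ concern the same agent, so here $T$ may be replaced by its unweighted version $I-hB_0$, where $B_0=P^{-1}Q\otimes I_d+H/\tau$. Parseval's identity gives

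$$\frac\Gamma h=\frac1{2\pi}\int_{|\omega|\le\pi/(h\varepsilon^2)}\|\varepsilon\,\mathbf o^{\mathrm T}(\lambda I+B_0)^{-1}E\|^2d\omega,\qquad\lambda=\frac{e^{\mathrm ih\varepsilon^2\omega}-1}h.\tag{13}$$

For fixed $\omega$, we have $\lambda/\varepsilon^2\to\mathrm i\omega$ as $\varepsilon\to0$, uniformly in $0<h\le1/5$.

Write the solution of $(\lambda I+B_0)\mathbf x=E\mathbf b$ as $\mathbf x^j=(\varepsilon^{-1}\mathbf y^j,\varepsilon^{-2}\mathbf u^j)$. Put $q_{jl}=y_l^j+\mathbf g_{jl}^{\mathrm T}\mathbf u^j$ and $K_\varepsilon=\mathrm{diag}(\rho_jt_{jl}/\|\mathbf w_{jl}\|^2)$. Multiply the equations of agent $j$ by $\rho_j$, and replace the last $m$ equations of agent 1 by their sums over all agents. This gives the equivalent square system

$$\begin{aligned}&((\lambda P+Q)\otimes I_{d_0})\mathbf y+K_\varepsilon\mathbf q=0,\\ &\textstyle\lambda\rho_j\mathbf u^j+\sum_iQ_{ji}\mathbf u^i+\varepsilon^2\sum_l(K_\varepsilon\mathbf q)_{jl}\,\mathbf g_{jl}=0,\qquad j\ge2,\\ &\textstyle(\lambda/\varepsilon^2)\sum_j\rho_j\mathbf u^j+G^{\mathrm T}K_\varepsilon\mathbf q=\rho_1\mathbf b.\end{aligned}$$

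Its coefficients converge as $\varepsilon\to0$. In the limit, the second line forces all $\mathbf u^j$ to equal one vector $\mathbf u$, because the columns of $Q$ sum to zero and $\ker Q=\mathrm{span}\,\mathbf 1_n$. The first line then determines $\mathbf y$ and gives $K\mathbf q=YG\mathbf u$. The third becomes $(\mathrm i\omega I+\widehat\Omega)\mathbf u=\rho_1\mathbf b$.

The limiting system is thus nonsingular, so the solutions converge. Since $(K\mathbf q)_{11}=\rho_1y_1^1$,

$$\varepsilon\,\mathbf o^{\mathrm T}\mathbf x=y_1^1\longrightarrow\widehat{\mathbf c}^{\,\mathrm T}(\mathrm i\omega I+\widehat\Omega)^{-1}\mathbf b.$$

Fatou's lemma in (13) and Plancherel's identity give $\liminf\Gamma/h\ge J$ along any sequence with $\varepsilon\to0$ and $0<h\le1/5$. By (12), we can fix one $\varepsilon$ such that $\Gamma>hd^\kappa/5000$ for all these $h$. Under (5), therefore, $\Gamma>1$.

*Step 6: Divergence.* Put $r_k=\mathbf o^{\mathrm T}R_k\mathbf o=(2\rho_1/\tau)\,\mathbb Ef^1(\widehat\theta_{2k-2}^1)$. By (7), the covariance of $\xi_k^1$ is $h^2r_k(I-\mathbf e_1\mathbf e_1^{\mathrm T})$. Hence

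$$R_{k+1}\succeq TR_kT^{\mathrm T}+h^2r_kEE^{\mathrm T},$$

which gives $r_{k+1}\ge\sum_{s=0}^{k-1}g_sr_{k-s}$. Lemma 4 completes the proof. ■

### D. The directed ring

*Proof of Theorem 3:* Here $h=cn^{-1/3}$, so Lemma 2 applies for large $n$. The matrix $T$ acts separately on each coordinate $l$, through $T_l=I-\alpha\gamma\mathcal L-h\mathbf e_l\mathbf e_l^{\mathrm T}$. By (7), the covariance of $\xi_k^i$ is $h^2\,\mathbb E(z_{k,i}^i)^2(I-\mathbf e_i\mathbf e_i^{\mathrm T})$. By cyclic symmetry, $r_k=\sum_i\mathbb E(z_{k,i}^i)^2$ satisfies

$$r_{k+1}=\bar r_{k+1}+\sum_{s=0}^{k-1}g_sr_{k-s},\qquad g_s=h^2\sum_{i\ne n}(T_n^s)_{ni}^2,$$

where $\bar r_k=\sum_i(\mathbb Ez_{k,i}^i)^2$ decays geometrically.

Let $\Gamma=\sum_sg_s$. If $\Gamma>1$, Lemma 4 gives the conclusion of b). If $\Gamma<1$, summing the recursion gives $\sum_kr_k<\infty$. The inequality $\mathbb E\|\mathbf z_{k+1}\|^2\le(1-\mu)\mathbb E\|\mathbf z_k\|^2+nh^2r_k$ then gives the conclusion of a). It remains to find the limit of $\Gamma$.

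Put $b=h/w$, $\psi=w/(e^{\mathrm i\omega}-1+w)$, and $\upsilon=(1-w)/w^2$. Solving $(e^{\mathrm i\omega}I-T_n)\mathbf x=\mathbf e_i$ successively around the ring yields $wx_n=\psi^{n-i+1}/(1+b\psi-\psi^n)$. By Parseval's identity,

$$\Gamma=\frac{b^2}{2\pi}\int_{-\pi}^\pi\frac{\sum_{j=2}^n|\psi|^{2j}}{|1+b\psi-\psi^n|^2}\,d\omega.$$

We have

$$|\psi|^{-2}=1+2\upsilon(1-\cos\omega),\qquad\ln\psi=-\mathrm i\omega/w-\upsilon\omega^2/2+O(|\omega|^3).$$

Let $\omega_0\sim n^{-11/20}$ be a multiple of $2\pi w/n$.

For $|\omega|>\omega_0$, the numerator is $O(\min\{n,\omega^{-2}\})$, and $|1+b\psi-\psi^n|$ is at least a constant multiple of $\min\{1,n\omega^2\}$. Indeed, $|1+b\psi|\ge1$ in a fixed neighborhood of zero, while outside it $1+b\psi-\psi^n\to1$ uniformly. This region contributes $O(b^2(n^{-1}\omega_0^{-3}+\sqrt n))=o(1)$.

For $|\omega|\le\omega_0$, the numerator is $n(1+o(1))$, and uniformly

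$$1+b\psi-\psi^n=1+b-e^{-n\upsilon\omega^2/2}e^{-\mathrm in\omega/w}+o(b).$$

Its squared modulus is $(1+o(1))\big(t^2+4\sin^2(n\omega/(2w))\big)$, where $t=b+n\upsilon\omega^2/2=o(1)$. Over each period $2\pi w/n$, the quantity $t$ changes by $O(\omega_0)=o(b)$. The average of $(t^2+4\sin^2x)^{-1}$ over $x$ is $(t\sqrt{t^2+4})^{-1}$. Since $\omega_0\gg\sqrt{b/n}$, we conclude that

$$\Gamma=(1+o(1))\frac{b^2n}{2\pi}\int_{-\infty}^\infty\frac{d\omega}{2b+n\upsilon\omega^2}+o(1)\longrightarrow\sqrt{\frac{c^3}{8w(1-w)}}.$$

This proves both assertions. ■

## REFERENCES

[1] V. Erofeeva, O. Granichin, N. Amelina, Y. Ivanskiy, and Y. Jiang, "Distributed tracking via simultaneous perturbation stochastic approximation-based consensus algorithm," in *Proc. 58th IEEE Conference on Decision and Control*, 2019.

[2] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automatic Control*, vol. 37, pp. 332–341, 1992.

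[3] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Automatic Control*, vol. 60, pp. 1653–1658, 2015.

[4] O. Granichin, V. Erofeeva, Y. Ivanskiy, and Y. Jiang, "Simultaneous perturbation stochastic approximation-based consensus for tracking under unknown-but-bounded disturbances," *IEEE Trans. Automatic Control*, vol. 66, pp. 3710–3717, 2021.

[5] A. K. Sahu, D. Jakovetic, D. Bajovic, and S. Kar, "Distributed zeroth order optimization over random networks: A Kiefer-Wolfowitz stochastic approximation approach," arXiv:1803.07844, 2018.

[6] A. Akhavan, M. Pontil, and A. B. Tsybakov, "Distributed zero-order optimization under adversarial noise," arXiv:2102.01121, 2021.

[7] S. Malladi *et al.*, "Fine-tuning language models with just forward passes," in *Proc. NeurIPS*, 2023.

[8] P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," in *Proc. COLT*, 2023.

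[9] S. Akiyama, "Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions," arXiv:2612.06907, 2026.

[10] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh, "Zeroth-order optimization at the edge of stability," arXiv:2604.14669, 2026.

[11] Z. Li, B. Ying, Z. Liu, C. Dong, and H. Yang, "Achieving dimension-free communication in federated learning via zeroth-order optimization," in *Proc. ICLR*, 2025.

[12] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," *Automatica*, vol. 159, 2024.

[13] B. Bamieh and M. Filo, "An input–output approach to structured stochastic uncertainty," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[14] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 649–655, 2017.

[15] V. Paulsen, *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

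[16] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[17] A. McIntosh, "On the comparability of $A^{1/2}$ and $A^{*1/2}$," *Proc. Amer. Math. Soc.*, vol. 32, pp. 430–434, 1972.

[18] R. Bhatia, *Matrix Analysis*. Springer, 1997.
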